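# Optimal Depth of Predictive Coding Machines for Sparse and Low-Rank Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive coding machine (PCM) replaces an iterative solver by a feed-forward encoder trained on an average loss. Unrolling the solver reaches loss $\epsilon$ at a depth of order $\log(1/\epsilon)$. We show that for sparse codes the right order is $\sqrt{\log(1/\epsilon)}$. Take any dictionary whose Gram matrix has condition number $\kappa$, and any bounded data distribution with added Gaussian noise. A ReLU encoder of polynomial width then attains excess Lasso loss $\epsilon$ at depth $\sqrt{\kappa\log(1/\epsilon)}$, up to logarithms of the problem size. Conversely, for generic well-conditioned dictionaries, no piecewise linear network improves this dependence on $\epsilon$. For Gaussian compressed sensing in dimension $p$, with polynomially related dimensions, the optimal depth is $\Theta(\sqrt{\log(1/\epsilon)/\log p})$. Low-rank codes obey a different law: for $n\times n$ matrices the optimal depth is $\Theta(\log(1/\epsilon)/\log n)$. All lower bounds are unconditional and allow arbitrary real weights.

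## Introduction

Sparse and low-rank codes are defined by optimization problems. They are usually computed by iterations such as accelerated proximal gradient (APG) (Beck and Teboulle 2009) or iterative hard thresholding (IHT) (Blumensath and Davies 2009). Predictive models avoid these iterations by training a network to output the code (Gregor and LeCun 2010; Sprechmann, Bronstein, and Sapiro 2015). Li, Liu, and Fu (2018) placed the sparse and low-rank cases in one model, the predictive coding machine, and used APG to guide its training. The purpose of such a machine is fast inference, so its basic cost is the depth needed for a given average loss. The existing theory leaves three gaps.

First, the standard upper bounds inherit the rate of the unrolled solver. Learned ISTA (LISTA) converges linearly in the number of layers (Chen et al. 2018). The superlinear guarantee of Chen et al. (2021) uses instance-dependent parameters and assumes that nonzero entries are bounded away from zero. That assumption excludes Gaussian amplitudes, and it excludes Lasso codes of noisy data.

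Second, the lower bounds concern special encoders or other targets. Liu et al. (2019) show that the linear rate is tight within a class of LISTA networks. Bamberger, Heckel, and Krahmer (2023) rule out uniform recovery with one hidden layer and obtain it with two, without a bound on the width. Bounds for smooth nonlinear targets (Yarotsky 2017; Safran and Shamir 2017) do not apply, because a sparse code is piecewise linear in the data.

Third, these results do not say whether sparse and low-rank codes are equally easy to predict, although PCM treats them alike.

In this paper, we determine the depth required by the average loss. Our contributions are as follows.

- We construct an encoder, refitting guided by APG (RgAPG), whose depth grows like $\sqrt{\log(1/\epsilon)}$. It needs no lower bound on the nonzero entries.
- We prove that this order is optimal among all piecewise linear networks of polynomial width. The bounds match up to logarithms of the dimension for the PCM loss, and up to a constant for compressed sensing.
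- We prove that low-rank recovery needs depth of order $\log(1/\epsilon)$ for every compressive sensing operator, and we give a matching encoder under restricted isometry.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $\mathcal S_\lambda$ is soft thresholding. Index sets select entries and blocks, with $G_S=G_{SS}$. The constants $c,C$, and those in $O(\cdot)$, depend only on quantities called fixed. Dimensions are assumed sufficiently large.

## Depth of Predictive Coding Machines

We first define the loss and the encoders. We then describe RgAPG and state its guarantee together with the lower bound.

### Problem formulation

For a dictionary $A\in\mathbb R^{d\times p}$, let

$$F(x;y)=\tfrac12\|Ax-y\|^2+\lambda\|x\|_1,\qquad G=A^\top A,\qquad b=A^\top y. \tag{1}$$

The data are $y=A\bar x+\xi$, where the clean code $\bar x$ and the noise $\xi$ are independent. The excess PCM loss of an encoder $\Phi$ is

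$$\mathcal L(\Phi)=\mathbb E\big[F(\Phi(y);y)-\min_xF(x;y)\big]. \tag{2}$$

A *ReLU encoder* is a feed-forward ReLU network with biases, skip connections and a linear output layer. Its depth is its number of hidden layers. Our lower bounds hold for a larger class.

**Definition 1.** An *$(L,W)$-encoder* works in $L\ge1$ rounds. In each round it reads the signs of at most $W$ affine functions of $y$, chosen in any way from the earlier signs. It then outputs an affine function of $y$, chosen in any way from all the signs.

Once the earlier activation patterns of a network are known, its next preactivations are affine in $y$. Hence a ReLU encoder of depth $L$ and width $W$ is an $(L,W)$-encoder. Soft and hard thresholding, max pooling, sorting and top-$k$ selection are also covered, with $O(W^2)$ in place of $W$.

### Refitting guided by APG (RgAPG)

Let $x^*$ be the target code. We use a solver block $\mathcal T$, which brings any point much closer to $x^*$, and a computable bound $\eta(u)\ge\|u-x^*\|$. For (1), $\mathcal T$ is a run of APG. An entry with $|u_i|>\eta(u)$ is *certified*: $x_i^*$ is nonzero and has the sign of $u_i$.

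**Algorithm 1** RgAPG with parameter $J$.

- **Step 1:** Compute $u=\mathcal T^{J+7}(0)$. Let $S$ be the set of certified entries and $s$ their sign vector.
- **Step 2:** Compute $Q=G_S^{-1}$, padded with zeros.
- **Step 3:** Make $J$ passes. In each pass, set $\hat x=Q(b-\lambda s)$ and $u=\mathcal T^4(\hat x)$. If some $i\notin S$ is certified, add the first such $i$ to $S$, record its sign, and update
$$Q\leftarrow Q+\frac{(e_i-QGe_i)(e_i-QGe_i)^\top}{G_{ii}-e_i^\top GQGe_i}. \tag{3}$$

**Return** $u$.

The square root arises as follows. Step 1 misses only entries that are exponentially small in $J$. Step 3 finds one missing entry per pass, however small it is, until the target precision is reached. Failure therefore requires $J$ exponentially small entries at once, which has probability exponentially small in $J^2$.

### Convergence Guarantee

We scale the data so that the noise has unit variance.

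**Theorem 1.** *Let $\kappa^{-1}\mathrm{Id}\preceq G\preceq\mathrm{Id}$, $\xi\sim\mathcal N(0,\mathrm{Id})$ and $2^{-p^2}\le\epsilon\le1/p$.*

*(a) Let $\bar x$ have any law with $\|\bar x\|\le B$, where $B\ge\max(2,\lambda)$, and put $N=p\kappa B$. Some ReLU encoder of width $N^{O(1)}$ and depth*
$$O\Big(\sqrt{\kappa\,\log N\,\log(N/\epsilon)}\Big)$$
*has $\mathcal L(\Phi)\le\epsilon$.*

*(b) Fix $\kappa$ and $a\ge2$, and let $1\le\lambda\le a\sqrt{\log p}$. Choose any law for $\bar x$ on vectors with at most $p/2$ nonzero entries. Then draw $G=G_0+E$, where $E$ is symmetric with zero diagonal and independent upper entries uniform on $[-p^{-a},p^{-a}]$. Here $G_0$ is any matrix for which the bounds on $G$ always hold. With probability $1-O(1/p)$ over $E$, every $(L,W)$-encoder with $W\ge p$ and $\mathcal L(\Phi)\le\epsilon$ satisfies*
$$L\log W\ge c\sqrt{\log(1/\epsilon)}.$$

Part (a) follows from a general guarantee, which we will also use for overcomplete dictionaries. A *threshold unit* computes $\mathbf 1[t>0]$.

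**Proposition 1.** *Let $(y,x^*)$ be random and $S^*=\operatorname{supp}x^*$. Let $|G_{ij}|\le2$, $P\ge\max(p,100)$, $1\le D\le P^{O(1)}$ and $\lambda,\nu\ge0$. Suppose that, on any prescribed bounded set, $\mathcal T$ and $\eta$ are computed from $(u,y)$ by networks of ReLU and threshold units with depth $O(D)$ and width $P^{O(1)}$. Assume the following, where $u$ ranges over a $\mathcal T$-invariant set containing all vectors supported on $S^*$.*

- *(C1) $\|G_{S^*}^{-1}\|\le P$, $\ \|\mathrm{Id}-G_{S^*}\|^{D^2}\le1/P$, and $\|(b-Gx^*-\lambda\operatorname{sign}x^*)_{S^*}\|\le\nu$.*
- *(C2) $\|\mathcal T(u)-x^*\|\le\|u-x^*\|/P+\nu$.*
- *(C3) $\|u-x^*\|\le\eta(u)\le P(\|u-x^*\|+\nu)$.*
- *(C4) For all $J$ and $\tau$, the probability that at least $J$ entries satisfy $0<|x_i^*|\le\tau$ is at most $(P\tau)^J$. Also $\mathbb E\exp((\|x^*\|+\|b\|)/P)\le3$.*

*Then for every integer $1\le J\le P$, some ReLU encoder of depth $O(JD)$ and width $P^{O(1)}$ has*
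$$\mathbb E\|\Phi(y)-x^*\|^2\le P^{11-J^2/2}+18\nu^2. \tag{4}$$

All proofs are in the supplementary materials below.

**Remark 1.** The guarantee for unrolled APG needs depth $O(\sqrt\kappa\log(N/\epsilon))$. In the setting of (b), with polynomial $B$ and width, Theorem 1 determines the optimal depth within a factor $O(\log^{3/2}p)$. Some perturbation is necessary in (b), since one layer solves an orthonormal dictionary exactly.

**Remark 2.** Certifying one variable per pass follows the idea of Tardos (1986), and refitting on a growing support is familiar from orthogonal matching pursuit. That noise makes small margins unlikely is a theme of smoothed analysis (Spielman and Teng 2003; Beier and Vöcking 2006). Here we need the joint probability of many small margins, from above and from below. Our lower bound linearizes the layers one at a time, in the spirit of random restrictions (Furst, Saxe, and Sipser 1984).

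**Remark 3.** The constructed encoders have very large weights, and we do not claim that gradient descent finds them. Their advantage appears when $\log(1/\epsilon)$ is large compared with $\log N$. The lower bounds do not cover smooth activations such as tanh, and do not address the dependence on $\kappa$.

## Applications

We now turn to recovery of the clean code, measured by the risk $\mathcal R(\Phi)=\mathbb E\|\Phi(y)-\bar x\|^2$.

### Compressed Sensing (CS)

Let $A$ have independent $\mathcal N(0,1/d)$ entries. Let $\bar x$ have a uniformly random support of size $k$ and independent standard Gaussian amplitudes. The encoder may depend on $A$.

**Theorem 2.** *Let $C_0k\log p\le d\le p/8$, where $C_0$ is a large absolute constant. With probability $1-o(1)$ over $A$, the following hold for all $2^{-k^2}\le\epsilon\le1/p$.*

*(a) If $\|\xi\|\le\sigma\le1$, some ReLU encoder of width $p^{O(1)}$ and depth*
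$$O\left(\frac{\sqrt{\log p\,\log(1/\epsilon)}}{\log\big(d/(k\log p)\big)}\right)$$
*has $\mathcal R(\Phi)\le\epsilon+C\sigma^2$.*

*(b) For any independent noise, including $\xi=0$, every $(L,W)$-encoder with $W\ge p$ and $\mathcal R(\Phi)\le\epsilon$ satisfies*
$$L\log W\ge c\sqrt{\log(p/d)\,\log(1/\epsilon)}.$$

In particular, let $k=p^\alpha$ and $d=p^\beta$ with fixed $0<\alpha<\beta<1$, and let the width be a sufficiently large fixed power of $p$. The optimal noiseless depth is then
$$\Theta\Big(\sqrt{\log(1/\epsilon)/\log p}\Big). \tag{5}$$

### Low-Rank Recovery

Let $X=UV^\top/n$, where $U,V\in\mathbb R^{n\times r}$ are independent standard Gaussian matrices. Let $y=\mathcal A(X)$ for a linear map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^d$ with $d<n^2$. The risk is now $\mathcal R(\Phi)=\mathbb E\|\Phi(y)-X\|_F^2$.

**Theorem 3.** *(a) Fix $r$ and $0<\gamma\le1/4$. Suppose $\big|\|\mathcal A(Z)\|^2-\|Z\|_F^2\big|\le n^{-\gamma}\|Z\|_F^2$ whenever $\operatorname{rank}Z\le2r$. For $2^{-n^{1/4}}\le\epsilon\le1/n$, some ReLU encoder of width $n^{O(1)}$ and depth $O(\log(1/\epsilon)/\log n)$ has $\mathcal R(\Phi)\le\epsilon$.*

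*(b) For every $r$, every $\mathcal A$ and every $(L,W)$-encoder,*
$$\mathcal R(\Phi)\ge c\,r\,(1-d/n^2)\,(2W+1)^{-4L},$$
*where $c>0$ is absolute.*

Gaussian operators with $d\ge n^{1+3\gamma}$ satisfy the hypothesis of (a) with high probability, by the covering argument of Candès and Plan (2011). If also $d\le n^2/2$, the optimal depth is $\Theta(\log(1/\epsilon)/\log n)$. For comparable dimensions this is the square of (5). By (b), learning the sensing operator cannot remove the gap.

Part (b) adapts the counting of linear pieces (Telgarsky 2016; Safran and Shamir 2017) to a curved data set. Part (a) combines digit extraction (Bartlett et al. 2019) with the quadratic convergence of Gauss–Newton steps (Zilber and Nadler 2022).

## Conclusion

Under an average loss, sparse codes can be predicted at a depth of order $\sqrt{\log(1/\epsilon)}$. For generic dictionaries, no piecewise linear encoder of polynomial width achieves a smaller order. The cost comes from rare inputs with many coordinates close to a threshold. Low-rank recovery needs depth of order $\log(1/\epsilon)$, because the set of signals is curved everywhere. It remains open whether training can reach the square-root law, and what the law is for smooth activations.

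## Supplementary Materials

### Proof of Proposition 1

We first allow threshold units and assume $\|x^*\|+\|b\|\le P^4$. By (C3), Algorithm 1 always has $S\subseteq S^*$, with the correct signs.

*Implementation.* Iterated addition, multiplication, comparison and integer division have threshold circuits of constant depth and polynomial size (Hesse, Allender, and Barrington 2002). So a sum or product of matrices stored in binary, with $P^{O(1)}$ bits per entry, costs $O(1)$ layers. So does the update (3).

For a bit $\beta$ and a real number $|t|\le R$,
$$\beta t=\operatorname{ReLU}(t-R+R\beta)-\operatorname{ReLU}(-t-R+R\beta).$$
Hence a stored matrix can be applied exactly to the real vector $b$ in $O(1)$ layers. Certification and the choice of the first certified index also cost $O(1)$ layers.

For Step 2, put $M=\mathrm{Id}-G_S$ and use
$$\prod_{l<j}\big(\mathrm{Id}+M^{2^l}\big)=\big(\mathrm{Id}-M^{2^j}\big)G_S^{-1}.$$
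The first two bounds in (C1) pass to principal submatrices. Thus $O(\log(2JD))$ rounds of matrix products give $G_S^{-1}$ within $P^{-CJ^2}$, for any chosen constant $C$.

In these rounds and in (3), all exact quantities have norm $P^{O(1)}$. The divisor in (3) equals $1/(G_{S\cup\{i\}}^{-1})_{ii}\ge1/P$. Each round therefore amplifies small errors by at most $P^{O(1)}$, and there are only $J$ updates. With $C$ large and $P^{O(1)}$ bits, every computed $Q$ is within $P^{-J^2-5}$ of its exact value. We keep its padding exactly zero. The total depth is $O(JD)$.

*Step 1.* By (C2), the error after Step 1 is at most $P^{-J-3}+2\nu$. If $\nu\ge P^{-J-3}$, we end the network there, with error at most $3\nu$.

Otherwise (C3) gives $\eta(u)\le4P^{-J-2}$, so every uncertified entry has $|x_i^*|\le2\eta(u)\le P^{-J-1}$. By (C4), we have $|S^*\setminus S|<J$ outside an event of probability $P^{-J^2}$.

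*Step 3.* Call a pass idle if it adds no index. An idle pass leaves $(S,s,Q)$ unchanged, so all later passes repeat it. If $|S^*\setminus S|<J$ after Step 1, the last pass is therefore idle.

By (C1), the vector $(b-\lambda s)_S$ is within $\nu$ of $G_Sx_S^*+G_{S,S^*\setminus S}\,x^*_{S^*\setminus S}$, and it has norm at most $P^5$. The off-diagonal block has norm at most $1$. Hence
$$\|\hat x-x^*\|\le2P\|x^*_{S^c}\|+P\nu+P^{-J^2}.$$
Let $e=\|u-x^*\|$ in an idle pass. Then $\|x^*_{S^c}\|\le2\sqrt p\,\eta(u)\le2P^{3/2}(e+\nu)$. By (C2),
$$e\le P^{-4}\|\hat x-x^*\|+2\nu\le4P^{-3/2}(e+\nu)+P^{-3}\nu+P^{-J^2-4}+2\nu.$$
This gives $e\le P^{-J^2}+3\nu$.

*Averaging.* Clip each output coordinate to $[-P^4,P^4]$. This does not increase the errors just bounded, and it gives $(\mathbb E\|\Phi(y)-x^*\|^4)^{1/2}\le P^{10}$ by (C4). The excluded events have total probability at most $P^{-J^2}+3e^{-P^3}\le2P^{-J^2}$. Cauchy–Schwarz now yields (4) with strict inequality.

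Finally, replace every $\mathbf 1[t>0]$ by $\operatorname{ReLU}(\Lambda t)-\operatorname{ReLU}(\Lambda t-1)$. For each input, the output is unchanged once $\Lambda$ is large. The outputs are clipped, so dominated convergence gives (4) for some finite $\Lambda$. ∎

### Proof of Theorem 1(a)

Let $x^*=x^*(b)$ minimize (1), and put $\zeta=b-Gx^*$ and $z=x^*+\zeta$. Optimality means $\zeta\in\lambda\,\partial\|x^*\|_1$, or equivalently $x^*=\mathcal S_\lambda(z)$. By strong convexity $x^*(b)$ is $\kappa$-Lipschitz. Expanding (1) around $x^*$ gives
$$\frac{\|u-x^*\|^2}{2\kappa}\le F(u;y)-F(x^*;y)\le\frac{\|u-x^*\|^2}2+2\lambda\sqrt p\,\|u-x^*\|. \tag{6}$$

**Lemma 1.** *If $b$ and $b'$ agree outside an index set $T$, then $\|b_T-b'_T\|\le2\|z_T-z'_T\|$. If $b$ is Gaussian with covariance $G$ and any mean, then*
$$\Pr\Big(\big||z_i|-\lambda\big|\le\tau\text{ for at least }J\text{ indices}\Big)\le\big(4p\sqrt{J\kappa}\,\tau\big)^J.$$

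*Proof.* Write $\Delta$ for differences between the two inputs. Monotonicity of the subdifferential gives $\Delta x_i\,\Delta\zeta_i\ge0$ for all $i$. Outside $T$ we have $(G\Delta x)_i=-\Delta\zeta_i$. Therefore
$$\|G\Delta x\|^2\le\Delta x^\top G\Delta x\le\|\Delta x_T\|\,\|G\Delta x\|.$$
It follows that $\|\Delta b_T\|\le\|\Delta\zeta_T\|+\|\Delta x_T\|\le2\|\Delta z_T\|$.

Now fix $T$ of size $J$ and a point of $\{\pm\lambda\}^T$, and condition on $b_{T^c}$. Consider the values of $b_T$ that put $z_T$ within $\tau$ of this point in every coordinate. They form a set of diameter at most $4\tau\sqrt J$, which lies in a cube of that side. The conditional covariance of $b_T$ is a Schur complement of $G$, so its density is at most $(\kappa/2\pi)^{J/2}$. Sum over the at most $(2p)^J$ choices. ∎

Apply Proposition 1 with $P=100N^2$, $\nu=0$ and $D=\lceil C\sqrt\kappa\log P\rceil$. Condition (C1) is immediate. Condition (C4) follows from Lemma 1, conditionally on $\bar x$, and from $\|x^*\|\le\kappa\|b\|\le\kappa(B+\|A^\top\xi\|)$.

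The map $\Psi(u)=\mathcal S_\lambda(u+b-Gu)$ is a $(1-1/\kappa)$-contraction that fixes $x^*$. So $\eta(u)=\kappa\|u-\Psi(u)\|_1$ satisfies (C3).

Let $\mathcal T$ apply $\Psi$ and then $D$ steps of APG with constant momentum. Each step is one ReLU layer. With $F^*=\min F$, these steps satisfy (Beck 2017, Theorem 10.42)
$$F(u_D)-F^*\le(1-\kappa^{-1/2})^D\Big(F(u_0)-F^*+\frac{\|u_0-x^*\|^2}{2\kappa}\Big).$$
For $u_0=\Psi(u)$, the proximal gradient inequality gives $F(u_0)-F^*\le\frac12\|u-x^*\|^2$. Hence
$$\|\mathcal T(u)-x^*\|^2\le2\kappa(1-\kappa^{-1/2})^D\|u-x^*\|^2,$$
which proves (C2).

Take $J=\big\lceil\sqrt{26+4\log(1/\epsilon)/\log P}\,\big\rceil\le P$. By (4) and (6), $\mathcal L(\Phi)\le P\cdot P^{(11-J^2/2)/2}\le\epsilon$. The depth $O(JD)$ is as claimed. ∎

### Proof of Theorem 1(b)

The next lemma shows that a displacement along few directions makes the whole encoder locally affine.

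**Lemma 2.** *Let $\{\mathcal G_i\}$ be a finite family of finite sets of vectors of norm at most $2$. Let $0<t,\theta<1$ and $q=\lfloor\log W/\log(1/\theta)\rfloor+1$. Suppose that for every index set $I$ with $|I|<qL$ there is a random $g\in\bigcup_{i\notin I}\mathcal G_i$ such that*
$$\Pr(|\langle w,g\rangle|<t)\le\theta\quad\text{for every unit vector }w.$$
*Let $\Phi$ be an $(L,W)$-encoder, $y_0$ a point, and $\rho_0>0$. Then there are a set $I$ of size $qL$, vectors $g_i\in\mathcal G_i$, and numbers $\alpha_i\ge0$ with $\sum_{i\in I}\alpha_i\le\rho_0/2$, such that $\Phi$ is affine on the ball with center $y_0+\sum_{i\in I}\alpha_ig_i$ and radius*
$$\rho=\rho_0\big(t/(9qW)\big)^L.$$
*This ball lies within distance $\rho_0$ of $y_0$.*

*Proof.* Suppose the signs of the first $l$ rounds are constant on the ball with center $y_l$ and radius $\rho_l$. The functions read in the next round are then fixed on this ball. Discard the constant ones, and scale the others, $f_j$, to have unit gradients $w_j$.

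Say that $g$ covers $j$ if $|\langle w_j,g\rangle|\ge t$. By averaging, some vector with an unused index covers all but a fraction $\theta$ of the functions not yet covered. Since $W\theta^q<1$, we can cover all the functions by $q$ vectors with distinct unused indices.

Give these vectors independent coefficients uniform on $[0,\rho_l/(4q)]$, and add the combination to $y_l$ to obtain $y_{l+1}$. Then $\|y_{l+1}-y_l\|\le\rho_l/2$. Put $\rho_{l+1}=t\rho_l/(9qW)$. Conditioning on all coefficients except that of a vector covering $j$ gives
$$\Pr\big(|f_j(y_{l+1})|\le\rho_{l+1}\big)\le\frac{2\rho_{l+1}}t\cdot\frac{4q}{\rho_l}<\frac1W.$$
So for some choice, no $f_j$ vanishes on the new ball, which lies inside the old one. After $L$ rounds all signs are constant. The coefficients sum to at most $\sum_l\rho_l/4\le\rho_0/2$. ∎

*Choosing a slice.* Let $K\le p/2$ be a positive multiple of $4$. Independently of $\xi$, choose a uniform $K$-subset $T$ of the zero entries of $\bar x$. Reveal $\omega=(\bar x,T,b_{T^c})$.

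Let $x^0$ minimize (1) among vectors vanishing on $T$, and let $S$ be its support. Both depend only on $b_{T^c}$ and $G_{T^c}$. Put
$$b_T^0=(Gx^0)_T+\lambda\mathbf 1,\qquad H=G_T-G_{TS}G_S^{-1}G_{ST},\qquad t=p^{-2a-2}.$$
Note that $\|H\|\le1$. Call $\omega$ *good* if the following hold.

1. $|x_i^0|>p^{-2}$ on $S$, and $|(b-Gx^0)_i|<\lambda-p^{-2}$ on $T^c\setminus S$.
2. $\mathbb E[\|b_T-b_T^0\|^2\mid\omega]\le CK\log p$.
3. Every unit $w\in\mathbb R^T$ has at least $K/4$ indices with $\max(|w_i|,|(Hw)_i|)\ge t$.

Property 1 fails with probability $O(1/p)$, by Lemma 1 applied on $T^c$ with $J=1$.

For property 2, observe that $x^0$ solves the full problem at the input $(b_T^0,b_{T^c})$, where $z_T=\lambda\mathbf 1$. Lemma 1 gives $\|b_T-b_T^0\|\le2\|x_T^*\|+4\lambda\sqrt K$. Since $x^*-\bar x=G^{-1}(A^\top\xi-\zeta)$, averaging over $T$ gives
$$\mathbb E\|x_T^*\|^2\le\frac{2K}p\,\mathbb E\|x^*-\bar x\|^2\le4\kappa^2K(1+\lambda^2).$$
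By Markov's inequality, property 2 fails with probability at most $1/4$ when $C$ is large.

For property 3, include the randomness of $E$. Given $(\bar x,T)$, the law of $b_{T^c}$ does not involve the block $E_T$. So, given $\omega$ and the other entries of $E$, the matrix $H$ is a fixed matrix plus an independent copy of $E_T$.

If property 3 fails for $w$, there is a set $I\subset T$ of size $K/4$ with $|w_i|,|(Hw)_i|<t$ outside $I$. Fix a $t$-net of the unit sphere of $\mathbb R^I$ with at most $(3/t)^{K/4}$ points. Some net point $w'$ has $\|w-w'\|\le3t\sqrt K$, and hence $|(Hw')_i|\le4t\sqrt K$ for all $i\in T\setminus I$.

For fixed $w'$, these $3K/4$ events are independent. Each has probability at most $4tKp^a$, because $w'$ has an entry of magnitude at least $K^{-1/2}$. The failure probability is therefore at most
$$2^K(3/t)^{K/4}(4tp^{a+1})^{3K/4}=(3072\,p^{-a-1})^{K/4}\le p^{-2}.$$
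Apply Markov's inequality over $E$ and a union bound over $K$. With probability $1-O(1/p)$ over $E$, property 3 fails with conditional probability at most $1/4$, for every $K$. Fix such an $E$. Then $\omega$ is good with probability at least $1/4$.

*The code on a good slice.* Let $u,v\in\mathbb R^T$ be nonnegative, with disjoint supports and norms at most $p^{-3}$. Define $\Delta$ by $\Delta_T=u$, $\Delta_S=-G_S^{-1}G_{ST}u$, and zero elsewhere. We claim that
$$b_T=b_T^0+Hu-v\quad\Longrightarrow\quad x^*=x^0+\Delta,\qquad\zeta_T=\lambda\mathbf 1-v. \tag{7}$$
Indeed, $(G\Delta)_S=0$ and $(G\Delta)_T=Hu$, so $\|\Delta\|^2\le\kappa\,u^\top Hu<p^{-4}$. Property 1 then preserves the optimality conditions on $T^c$. They hold on $T$ because the supports of $u$ and $v$ are disjoint and $\lambda\ge1$.

*A kink missed by the encoder.* Take $\theta=15/16$, so that $q=O(\log W)$, and let $K=8qL$. If $K>p/2$, then $L\log W\ge cp\ge c\sqrt{\log(1/\epsilon)}$ and we are done.

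Otherwise condition on a good $\omega$ and on the component of $\xi$ orthogonal to the range of $A$, which is independent of $b$. Now $y$ is affine in $b_T$, so $\Phi$ is an $(L,W)$-encoder of $b_T$.

Let $\mathcal G_i=\{He_i,-e_i\}$ for $i\in T$, and remove any set of fewer than $K/8$ indices. By property 3, for each unit $w$, at least $K/8$ of the at most $2K$ remaining vectors have $|\langle w,g\rangle|\ge t$. So Lemma 2 applies with $y_0=b_T^0$ and $\rho_0=p^{-3}$. It gives a ball of radius $\rho=e^{-O(L\log W)}$ on which $\Phi$ is affine. The center has the form (7), and any unused $j\in T$ has $x_j^*=0$ and $\zeta_j=\lambda$ there.

Put $h=\rho/2$. Decreasing $b_j$ by $h$ leaves $x^*$ unchanged. Increasing $b_j$ by $h$ moves $x^*$ by at least $h$, since $\zeta_j\le\lambda$ must still hold and $\|G\|\le1$. Thus the second difference of $x^*$ over these three points has norm at least $h$, while that of $\Phi$ is zero. At one of them, say $b'$, the error $\Phi-x^*$ has norm at least $h/4$.

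Consider the ball of radius $h/(8\kappa)$ around $b'$. On at least half of it, the increment of the affine map $\Phi$ has nonnegative inner product with this error. Since $x^*$ is $\kappa$-Lipschitz, the error is at least $h/8$ on that half.

The conditional law of $b_T$ is Gaussian, with covariance between $\kappa^{-1}\mathrm{Id}$ and $\mathrm{Id}$. By property 2, its density within distance $1$ of $b_T^0$ is at least $p^{-O(K)}$. Together with (6), this gives
$$\mathcal L(\Phi)\ge p^{-O(K)}h^{K+2}\ge\exp\big(-C(L\log W)^2\big).$$
The claim follows. ∎

### Proof of Theorem 2

With probability $1-o(1)$, every index set $I$ with $|I|\le3k$ satisfies
$$\|\mathrm{Id}-G_I\|\le\delta:=C\sqrt{k\log p/d}$$
(Foucart and Rauhut 2013, Theorem 9.2). For large $C_0$ we have $2\delta\le(k\log p/d)^{1/4}\le1/2$. In particular, all columns $a_i$ have norm at most $2$.

**Part (a).** For $k$-sparse $u$, let $v=u+A^\top(y-Au)$, and let $u^+$ keep the $k$ entries of $v$ largest in magnitude. This IHT step costs $O(1)$ layers, using pairwise comparisons with ties broken by index. Let $I$ be the union of the supports of $u^+$ and $\bar x$. Since $\|u^+-v\|\le\|\bar x-v\|$,
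$$\|u^+-\bar x\|\le2\|(v-\bar x)_I\|\le2\delta\|u-\bar x\|+3\sigma.$$

Apply Proposition 1 on the $k$-sparse vectors, with
$$x^*=\bar x,\quad\lambda=0,\quad P=100p,\quad\nu=6\sigma,\quad D=\Big\lceil\frac{4\log P}{\log(d/(k\log p))}\Big\rceil.$$
Let $\mathcal T$ consist of $D$ IHT steps, and let $\eta(u)=2\|y-Au\|_1+2\sigma$. The contraction above gives (C2). Restricted isometry gives (C1) and (C3). The probability in (C4) is at most $(k\tau)^J$, and the moment bound follows from $\|b\|\le2\sqrt p\,(2\|\bar x\|+1)$. Taking $J=\big\lceil\sqrt{22+2\log(1/\epsilon)/\log P}\,\big\rceil$ proves (a).

**Part (b).** Put $t=p^{-4}$. With probability $1-o(1)$, every unit $w$ has fewer than $2d$ columns with $|\langle w,a_i\rangle|<t$. Otherwise, some point of a fixed $(t/2)$-net of the sphere has $2d$ columns with inner product at most $2t$ in magnitude. That event has probability at most
$$(5/t)^d\,p^{2d}\,(2t\sqrt d)^{2d}\le(20/p)^d.$$

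Take $\theta=3d/p$, so that $q=O(\log W/\log(p/d))$, and let $K=qL+1$. If $K>k$, then $L\log W\ge ck\log(p/d)$. This suffices because $\epsilon\ge2^{-k^2}$.

Otherwise, split the support at random to write $\bar x=x'+x''$, where $x''$ has $K$ nonzero entries. Condition on $x'$ and $\xi$. Apply Lemma 2 with $y_0=Ax'+\xi$, $\rho_0=1$, and $\mathcal G_i=\{a_i\}$ for $i\notin\operatorname{supp}x'$. Its hypothesis holds because $2d/(p-k)\le\theta$. We obtain $I$, coefficients $\alpha_i\le1/2$, and a ball of radius $\rho=e^{-O(L\log W)}$ on which $\Phi(y)=My+m$.

Let $R$ be the set of indices outside $I\cup\operatorname{supp}x'$, so that $|R|\ge2d$. The matrix $MA-\mathrm{Id}$ equals $-\mathrm{Id}$ on $\ker A\cap\mathbb R^R$. Hence
$$\sum_{j\in R}\|(MA-\mathrm{Id})e_j\|^2\ge|R|-d,$$
and some $j\in R$ contributes at least $1/2$.

Put $\alpha_j=0$ and $h=\rho/(2K)$. With probability at least $p^{-K}$, the support of $x''$ is $I\cup\{j\}$. On the cube $\prod_{i\in I\cup\{j\}}[\alpha_i,\alpha_i+h]$, its amplitudes have density at least $5^{-K}$, and $y$ lies in the ball.

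The error is affine on this cube, and its slope in coordinate $j$ has squared norm at least $1/2$. Its mean square over the cube is therefore at least $h^2/24$. We conclude that
$$\mathcal R(\Phi)\ge\Big(\frac h{5p}\Big)^K\frac{h^2}{24}\ge\exp\Big(-\frac{C(L\log W)^2}{\log(p/d)}\Big).\qquad∎$$

### Proof of Theorem 3

**Part (a).** Let $J=\lceil\log(1/\epsilon)/\log n\rceil$. The singular values of a standard Gaussian $n\times r$ matrix lie in $\sqrt n\pm(\sqrt r+t)$ with probability at least $1-2e^{-t^2/2}$ (Foucart and Rauhut 2013, Theorem 9.26). So, outside an event of probability $4e^{-\sqrt n/2}$, the $r$ nonzero singular values of $X$ are $1+O(n^{-1/4})$. Assume this for now.

The entries of $y$ are then bounded. One layer of $O(n)$ threshold units per entry extracts its next $\lfloor\log_2n\rfloor$ bits. Thus $O(J)$ layers store $y$ within $n^{-CJ}$. The rest is binary arithmetic, as in Proposition 1.

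Start from $X_0=\mathcal A^*y$. Polarizing the isometry hypothesis gives $\|X_0-X\|\le n^{-\gamma}\|X\|_F$.

Suppose $e_j=\|X_j-X\|=O(n^{-\gamma})$. Let $\Pi_1$ and $\Pi_2$ project onto the leading $r$ left and right singular vectors of $X_j$, and put $\Pi Z=Z-(\mathrm{Id}-\Pi_1)Z(\mathrm{Id}-\Pi_2)$. The range of $\Pi$ consists of matrices of rank at most $2r$, so $\|\Pi-\Pi\mathcal A^*\mathcal A\Pi\|\le n^{-\gamma}$. The least squares solution on this range is
$$X_{j+1}=\sum_{l\ge0}(\Pi-\Pi\mathcal A^*\mathcal A\Pi)^l\,\Pi\mathcal A^*y.$$
Both $(\mathrm{Id}-\Pi_1)X$ and $X(\mathrm{Id}-\Pi_2)$ have norm at most $2e_j$. Writing $X=XX^+X$, with $X^+$ the pseudoinverse, shows that $X-\Pi X$ has rank at most $r$ and norm at most $8e_j^2$. The isometry hypothesis then gives
$$\|X_{j+1}-X\|_F\le3\|X-\Pi X\|_F\le24\sqrt r\,e_j^2.$$
So $O(\log(2J))$ steps reach error $n^{-J}$, even if each step is computed only within $n^{-2J}$.

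The eigenvalues of $X_jX_j^\top$ are within $O(n^{-\gamma})$ of $0$ or $1$. Hence the iteration $M\mapsto3M^2-2M^3$, started there, converges quadratically to $\Pi_1$. The same holds for $\Pi_2$. The series is summed by repeated squaring. Each step thus takes $O(\log(2J))$ arithmetic rounds, and each round amplifies rounding errors by at most $n^{O(1)}$. Precision $n^{-CJ}$ suffices, and the total depth is $O(J+\log^2(2J))=O(J)$.

Clip the output entries to $[-2,2]$. The excluded event then contributes at most $n^{O(1)}e^{-\sqrt n/4}<\epsilon/2$ to the risk. Remove the threshold units as in Proposition 1.

**Part (b).** Let $(U',V')$ be an independent copy of $(U,V)$. For $0\le t<\pi$, put
$$U_t=U\cos t+U'\sin t,\qquad V_t=V\cos t+V'\sin t,\qquad X_t=U_tV_t^\top/n.$$
Each $X_t$ has the law of $X$. As functions of $t$, its entries lie in $\mathcal V=\operatorname{span}\{1,\cos2t,\sin2t\}$.

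A nonzero function in $\mathcal V$ has at most two zeros in $[0,\pi)$. By induction on the rounds, up to finitely many points, $[0,\pi)$ splits into at most $\Lambda=(2W+1)^L$ intervals on which all signs are constant. On each such interval $I$, the error $e(t)=\Phi(\mathcal AX_t)-X_t$ has entries in $\mathcal V$. Therefore
$$\int_I\|e\|_F^2\,dt\ge c\,|I|^5\sup_I\|e''\|_F^2. \tag{8}$$
To verify (8), put $h=|I|$ and rescale $I$ to $s\in[-\frac12,\frac12]$. The functions $1$, $\sin(2hs)/(2h)$ and $\sin^2(hs)/h^2$ form a basis of the rescaled space. They depend continuously in $C^2$ on $h\in[0,\pi]$, with limit $1,s,s^2$ at $h=0$. Compactness gives a uniform constant, and we sum over entries.

For fixed $t$, let $M_t$ be the linear part of the output map selected at $\mathcal AX_t$. Inside the intervals,
$$e''(t)=\frac2n\,(M_t\mathcal A-\mathrm{Id})\big(\dot U_t\dot V_t^\top-U_tV_t^\top\big).$$
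The pair $(\dot U_t,\dot V_t)$ is standard Gaussian and independent of $(U_t,V_t)$, which determines $M_t$. The entries of $\dot U_t\dot V_t^\top$ are centered and uncorrelated, with variance $r$. Also $\|M_t\mathcal A-\mathrm{Id}\|_F^2\ge\dim\ker\mathcal A\ge n^2-d$. So the conditional second moment of the right side is at least $4\mu$, where $\mu=r(1-d/n^2)$.

A polynomial $f$ of degree at most two in Gaussian variables satisfies $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ (Janson 1997, Theorem 5.10). By Cauchy–Schwarz, the same holds for the norm of a vector of such polynomials. By the Paley–Zygmund inequality, the right side has squared norm at least $2\mu$ with probability at least $1/324$.

Let $m_I$ be the measure of $\{t\in I:\|e''(t)\|_F^2\ge2\mu\}$. Then $\mathbb E\sum_Im_I\ge\pi/324$. By (8) and two uses of Jensen's inequality,
$$\pi\,\mathcal R(\Phi)=\mathbb E\int_0^\pi\|e\|_F^2\,dt\ge c\mu\,\mathbb E\sum_Im_I^5\ge c\mu\,\Lambda^{-4}\Big(\frac\pi{324}\Big)^5.\qquad∎$$
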